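# Backoff Achieves Polylogarithmic Delay at Every Load below 1/e in Large Aloha Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A backoff rule sets a node's transmission probability using only the number of collisions suffered by its head-of-line packet. Liew, Zhang and Chen found, in a decoupled "proxy" model of slotted Aloha, that exponential backoff can safely bound the mean delay only at loads below 0.3545, short of the Aloha capacity $1/e=0.3679$. This paper asks whether any backoff rule can close that gap, for $N$ nodes with equal Poisson arrival rates. In the proxy model none can: every safe rule has mean delay $\Omega(N)$ above load 0.3545. In the real network the gap can be closed. For every fixed load below $1/e$ and all sufficiently large $N$, we construct a backoff rule under which the network reaches a steady state from every initial state, and every fixed $k$th moment of the steady-state queuing delay is $O(\ln^{6k}N)$. In particular, no node starves. The rule depends on $N$ and on the margin between the load and $1/e$, and its transmission probabilities are not monotone. The proof makes no decoupling approximation.**

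## 1. Introduction

The classical capacity of slotted Aloha is $1/e$ packets per slot. Users need more than throughput, however. They need short queuing delays, no node should starve, and the network should recover after an overload.

Liew, Zhang and Chen [1] asked how much throughput exponential backoff must give up to meet these needs. They worked in a proxy system, in which every transmission collides independently with a fixed probability. Their answer is the safe bounded-mean-delay (SBMD) throughput, whose largest value is 0.3545, attained with backoff factor 1.3757. A larger factor makes the tail of the service time too heavy. A smaller one leaves the saturated network unable to clear its queues.

This paper studies whether that conflict is inherent in backoff. It has two contributions:

1. In the proxy system, 0.3545 is a limit for *all* backoff rules, even those tuned to the number of nodes $N$. Above it, every safe rule has mean delay $\Omega(N)$. The corresponding limit for the $k$th moment of delay tends to zero as $k$ grows (Theorem 1).

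2. In the real system there is no such limit below $1/e$. For every fixed load below $1/e$ and all large $N$, an explicit non-monotone rule tuned to $N$ is stable and makes every moment of the steady-state delay polylogarithmic in $N$ (Theorem 2).

The second contribution is the main one. The first shows that it must rest on an effect absent from the proxy system. There, a node learns of overload only from a run of collisions, and such runs also occur by bad luck at normal load. In the real system, overload can set off a collective collapse that bad luck almost never produces.

Our rule uses this collapse as a signal. It turns the collapse into a jam that silences the active nodes. It then readmits most of them and puts a small random fraction to sleep. The main difficulty is that readmitted nodes return with accumulated packets, which could cause another collapse. We show that they do not, that every long queue drains, and that the jams eventually stop.

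**Related Work**

For $N$ queued nodes, binary exponential backoff was proved stable at loads that vanish as $N$ grows [2], [3]. Håstad, Leighton and Rogoff [4] proved that superlinear polynomial backoff is stable at every load below 1, but its delay is at least polynomial in $N$. Dai and Lee [5] studied, in a decoupled model, how a cutoff stage trades delay against robustness. We know of no earlier backoff rule with a proof of $o(N)$ mean delay at loads near $1/e$.

The closest results concern richer protocols. Raghavan and Upfal [6] obtained $O(\log N)$ expected delay at loads up to about 0.1. They also showed that backoff-style protocols have long delays at sufficiently high loads. Goldberg, MacKenzie, Paterson and Srinivasan [7] obtained constant expected average delay at every load below $1/e$, by having the nodes build and maintain a common clock. These delays are shorter than ours, but the protocols are not backoff rules. Our nodes have no timer, ignore their queue lengths, and forget everything at each success. We borrow from [6], [7] the idea of backing up a fast mode with a slow, rarely used emergency mode, and from [7] the use of deliberate collisions as a signal.

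The bistability behind the collapse is classical [8]. Combes, Mathieu and Bonald [9] showed that saturated exponential backoff can act as an admission control that decoupled models miss. Our sleep stage plays a related role. With an infinite population, every backoff rule is unstable at every positive load [10], [11], so finiteness of $N$ is essential here.

The rest of the paper is arranged as follows. Section 2 gives the model, the proxy limit and the rule. Section 3 analyzes the network between jams, and Section 4 the effects of a jam. Section 5 treats starvation and delay and completes the proof of Theorem 2. Section 6 concludes.

## 2. System Model and Main Results

### 2.1 System Model

**Real System**

There are $N$ nodes with unlimited first-in-first-out queues. A *backoff rule* is a sequence $W_0,W_1,\ldots$ of numbers at least 1. In each slot, a nonempty node whose head-of-line (HOL) packet has collided $i$ times transmits with probability $1/W_i$, independently of the other nodes. A packet leaves if it is the only one transmitted. Otherwise all transmitted packets collide. At the end of the slot, each queue receives an independent Poisson number of packets with mean $\lambda/N$. We call $\lambda$ the offered load.

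Let $Q_i(t)$ be the length of queue $i$ at time $t$, the start of slot $t$. Let $X$ be the HOL service time of a typical packet in steady state, and $D$ its queuing delay including service. The starvation measure of [1] is $E[Y]=E[X^2]/E[X]$.

**Proxy System**

In the large-$N$ proxy system of [1], each transmission collides independently with probability $p$, and each node is an M/G/1 queue. The throughput is $S(p)=-(1-p)\ln(1-p)$. At load $\lambda<1/e$, the possible operating points are the two roots $p_l<p_r$ of $S(p)=\lambda$. In saturation,

$$S(p)\sum_{i\ge0}W_i\,p^i=N. \tag{1}$$

We call a rule *safe* at load $\lambda$ if (1) has a root $p_s$ with $S(p_s)\ge\lambda$.

### 2.2 Limit of All Backoff Rules in the Proxy System

As $\lambda$ rises from 0 to $1/e$, $p_l$ rises from 0 and $p_r$ falls from 1 until they meet. So for each $k\ge1$ there is a unique load $\lambda_k$ at which $p_r^{k+1}=p_l$, and $\lambda_k\to0$ as $k\to\infty$. For $k=1$, putting $r=1/p_r$ gives equation (20) of [1]. Hence $\lambda_1\approx0.3545$ is the maximum SBMD throughput.

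**Theorem 1:** Let $\lambda_k<\lambda<1/e$. In the proxy system, every rule that is safe at load $\lambda$ has $E[D^k]\ge cN^k$, where $c>0$ depends only on $k$ and $\lambda$.

*Proof.* Safety gives $p_s\le p_r$. By (1) and Hölder's inequality,

$$eN\le\sum_iW_ip_r^i\le\Big(\sum_iW_i^{k+1}p_l^i\Big)^{\frac1{k+1}}\Big(\sum_i\big(p_r^{k+1}/p_l\big)^{i/k}\Big)^{\frac k{k+1}}.$$

The last series converges. At either operating point, a packet reaches stage $i$ with probability at least $p_l^i$ and then stays there for a mean time $W_i$. Thus $E[X^{k+1}]\ge\sum_iW_i^{k+1}p_l^i=\Omega(N^{k+1})$. An arriving packet waits at least for the residual service in progress, so $E[D^k]\ge(\lambda/N)E[X^{k+1}]/(k+1)$. ∎

### 2.3 The Backoff Rule

For an integer $m\ge1$, put

$$\ell=\lceil(\ln N)^{6/5}\rceil,\qquad r_0=\ell^4,\qquad T_j=N^{10j}\quad(1\le j\le m),\qquad T=T_m^{2m+3}.$$

The rule $\mathcal R(N,m)$ runs through the following stages in order, one stage per collision, and then repeats.

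| Stage | Number of stages | Transmission probability |
|---|---|---|
| entry | 1 | $1/r_0$ |
| retry | $\ell$ | $1/\ell$ |
| jamming | $N^2$ | 1 |
| nap $j$, for $j=1,\dots,m$ | 1 each | $1/T_j$ |
| sleep | 1 | $1/T$ |

Because the rule is periodic, a sleeping node returns to the entry stage when it transmits, whether or not it collides. Empty nodes are counted as being in the entry stage. The queue lengths and stages form a Markov chain.

**Theorem 2:** Fix $0<\lambda<1/e$ and $m$ with $(3/4)^m\le(1/e-\lambda)/10$. For all sufficiently large $N$, the real system under $\mathcal R(N,m)$ has a unique stationary distribution and converges to it from every state. In steady state, for every fixed $k\ge1$,

$$\Pr[D>5\ln^6N]=O(N^{-k}),\qquad E[D^k]=O(\ln^{6k}N),\qquad E[Y]=O(\ln^6N).$$

The proxy system predicts that this rule fails. For $p\le1-1/N$, the left side of (1) is at most $(r_0+Te^{-N})\ln N<N$. So the predicted saturation throughput is at most $(\ln N)/N$.

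## 3. Analysis between Jams

From now on we consider only the real system. Fix

$$\kappa=1/e-\lambda,\qquad\eta=\kappa/10,\qquad\zeta=20^{-m}/1000,\qquad\gamma=\eta\zeta/20.$$

We watch the chain for $NT$ slots from an arbitrary initial state. Asymptotic notation refers to $N\to\infty$ and is uniform in that state. "Whp" means with probability $1-O(N^{-k})$ for every $k$, so polynomially many whp statements hold simultaneously. We ignore rounding of times.

A node is *awake* if it is in an entry, retry or jamming stage. It *wakes* when it returns to the entry stage from a nap or from sleep. The *pool* consists of the nodes in retry or jamming stages. A *jammer* is a node in a jamming stage, and a slot is *jammed* if it starts with two or more jammers.

We use one concentration bound throughout. Suppose that, given the past, $A_t$ is Poisson or a sum of independent indicators, with mean $\mu_t$. Put $\varepsilon=(\ln N)^{-1/20}$. Then whp, for every interval $I$,

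$$\Big|\sum_{t\in I}A_t-\sum_{t\in I}\mu_t\Big|\le\varepsilon\Big(\sum_{t\in I}\mu_t+\ell\Big). \tag{2}$$

Indeed, $\exp\big(\pm\varepsilon\sum A_t-(e^{\pm\varepsilon}-1)\sum\mu_t\big)$ is a supermartingale, so a given interval fails with probability at most $2e^{-\varepsilon^2\ell}$. In particular, whp:

- a nonempty node with transmission probability $1/W$ transmits within $\ell W$ slots;
- a packet spends at most $2\ell^2$ slots in the retry stages, and needs at least $\ell^2/2$ slots to pass through all of them;
- napping and sleeping nodes make at most $\ell$ transmissions in any $N$ consecutive slots;
- each node receives $(1+o(1))\lambda d/N+o(\ell)$ packets in any $d$ consecutive slots.

### 3.1 Global Analysis

Let $x_t$ be the number of nonempty nodes in the entry stage, divided by $r_0$. This is their total attempt rate. Let $R_t$ be the size of the pool, and $G_t=x_t+R_t/\ell$. Put $h=\ell^{7/2}$, and call $t\ge h$ *clear* if no slot of $[t-h,t)$ is jammed. The first observation says that the pool detects when $x_t$ reaches $1/e$.

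**Observation 1:** Whp, for every $t$:

(a) If $t$ is clear, then $x_t\le1/e+\gamma$ and $R_t=O(\ell^2)$.

(b) Suppose that $R_t=0$, or that $t$ is clear and $\lambda/2\le x_t\le1/e-2\gamma$. If $t'\ge t$ and $x\le1/e-\gamma$ throughout $[t,t')$, then $R_{t'}\le\ell$ and there is no jammer at time $t'$.

*Proof.* Over $d\le h$ slots, $r_0x$ changes by $O(d(1+x)+\ell)$. So $1+x$ changes by a factor $1+o(1)$. We need three facts about intervals without jammed slots.

*(i) No packet stays in the pool for more than $5\ell^2$ slots.* Suppose a lone jammer persists for $3\ell^2$ slots. In the first $\ell+1$ of them it collides with an awake node. That node cannot succeed, and becomes a second jammer within $2\ell^2$ slots, a contradiction. This proves (i). It follows that $R\le6\ell^2(1+x)$ after the first $5\ell^2$ slots of the interval.

*(ii) While $G$ is bounded by a constant, no packet that joins the pool becomes a jammer.* A lone jammer succeeds with probability $\Omega(1)$ per slot. So the $O(\ell)$ packets initially in the pool act as jammers in only $O(\ell)$ slots. The first later packet to become a jammer would spend at least $\ell^2/2$ slots in the retry stages. In all but $O(\ell)$ of these it would succeed with probability $\Omega(1/\ell)$, contradicting (2).

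*(iii) Drift.* The pool size rises by the number of entry transmissions, and falls by one when an awake node succeeds. (A jammer can leave for a nap only in the first $5\ell^2$ slots. This changes $R$ by $O(\ell^2)$, downward, and for lower bounds we skip those slots.) A sum of independent indicators is within total variation distance $\max_ip_i$ of the Poisson law with the same mean, where the $p_i$ are their means [12]. So, up to $O(1/\ell)$, the drift of $R$ is

$$x-Ge^{-G}\ \text{ with no jammer},\qquad x-e^{-G}\ \text{ with one jammer}.$$

To prove (a), suppose $x_t>1/e+\gamma$. Throughout $[t-h,t)$ the drift is then $\Omega(1+x_t)$, except in slots with a jammer and $G<1$. If $x_t\ge2$, there are no such slots. If $R$ reaches $2\ell$ in the first half of the interval, then by (2) it stays above $\ell$, and there are none in the second half. In the remaining case, (i) and (ii) exclude jammers from the second quarter. In every case $R$ grows by $\Omega((1+x_t)h)$, contradicting (i). The bound on $R_t$ now follows from (i).

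To prove (b), let $\rho_0=1-1/e$. If $x\le1/e-\gamma$ and $\rho_0\le R/\ell\le\rho_0+\gamma$, then $G\le1$ and the drift is at most

$$x-(x+\rho_0)e^{-x-\rho_0}+o(1)\le\tfrac1e-\gamma-(1-\gamma)e^{\gamma-1}+o(1)\le-\gamma/2. \tag{3}$$

By (2), $R$ cannot cross this band upward. Together with (ii), this settles the case $R_t=0$. In the other case, by (i) and (ii), it suffices to show that $R\le\rho_0\ell$ at some time in $[t-h,t-h/2]$.

On $[t-h,t]$ we have $\lambda/3\le x\le1/e-\gamma$. Choose $C_0\ge2$ with $C_0e^{-C_0}\le\lambda/6$. The drift is $\Omega(1)$ when $R\ge C_0\ell$. So if $R$ reached $(C_0+1)\ell$ by time $t-h/2$, it would be $\Omega(h)$ at time $t$, contradicting (i).

It remains to exclude that $R/\ell$ stays in $(\rho_0,C_0+1)$. In that event there is no jammer after the first $5\ell^2$ slots. Divide the remaining time into blocks of $C\ell^2$ slots, with $C$ a large constant. Let $\bar x$ be the value of $x$ at the start of a block. Within the block the drift is $\chi(R/\ell)+O(1/\ell)$, where $\chi(\rho)=\bar x-(\bar x+\rho)e^{-\bar x-\rho}$.

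By (3), $\chi(\rho_0)<0$. Moreover $\chi$ has exactly one zero $\rho^*>\rho_0$, and it is simple. By compactness, $(\rho-\rho^*)\chi(\rho)=\Omega((\rho-\rho^*)^2)$ on our range. The increments of $R$ have second moment $\Omega(1)$, since two entry transmissions occur with probability $\Omega(1)$. Hence $(R-\rho^*\ell)^2$ has drift at least $\Omega(1)-O(1/\ell)$, while it is $O(\ell^2)$ on our range. So $R$ leaves the range during the block with probability at least $1/2$. There are $\Omega(\ell^{3/2})$ blocks, so whp it leaves. ∎

### 3.2 Local Analysis

An awake node is *light* at time $t$ if it was empty at some time $t'\le t$ and no slot of $[t',t)$ is jammed. Other awake nodes are *loaded*. Let $n_t$ be the number of awake nodes and $s_t$ the number of loaded nodes. Define the *admitted load*

$$y_t=\lambda n_t/N+s_t/r_0.$$

Outside jammed slots, $y$ increases only when a node wakes, and then by at most $(1+o(1))/r_0$.

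**Observation 2:** Whp:

(a) A node that is awake and nonempty for $d$ consecutive unjammed slots sends $(1+o(1))d/r_0+o(\ell)$ packets in them.

(b) If $t\ge N$ and no slot of $[t-N,t)$ is jammed, then every light node has been empty within the last $4\ell r_0$ slots, and $x_t=y_t+o(1)$.

*Proof.* The node transmits at rate $1/r_0$ in the entry stage. By fact (i), each such transmission is followed by a departure within $5\ell^2=o(r_0)$ slots. So (2) gives (a).

By fact (i), a light node has been awake since it was last empty. Had it since been nonempty for $4\ell r_0$ slots, it would have sent $3\ell$ packets while receiving $o(\ell)$. This proves the first part of (b).

Put $t'=t-4\ell r_0$. By Observation 1(a), all but $O(r_0)$ of the awake nodes are empty at $t'$. Also $n_t=n_{t'}+O(\ell)$. Every nonempty light node at time $t$ has received a packet since $t'$. Whp only $O(\ell)$ of them received two, or were not awake and empty at $t'$.

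A node that is empty at $t'$ receives exactly one packet, and has not transmitted it by $t$, with probability $(1+o(1))\lambda r_0/N$. These events are independent. So the entry stage holds $\lambda r_0n_t/N+o(r_0)$ nonempty light nodes. It also holds all but $R_t=o(r_0)$ of the loaded nodes. ∎

## 4. Effects of a Jam

For the analysis, give each node an independent clock that *rings* with probability $1/T$ in each slot. A sleeping node transmits exactly when its clock rings. Call $t\ge N$ *settled* if no node is napping at time $t$ and no slot of $[t-N,t)$ is jammed. By fact (i), all times from a settled time up to the start of the next jam are settled.

### 4.1 Settling from an Arbitrary State

**Observation 3:** With probability $1-O(N^{-6})$, some time before $H=T_m^{2m+2}$ is settled.

*Proof.* A clock rings before $H$ with probability at most $NH/T\le N^{-9}$. Condition on no rings.

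A node that enters nap 1 has just collided with another node. With probability at least $T_m^{-2m}$, these two keep transmitting together until one of them is asleep, which takes at most $m$ slots. Call this a trial, and start a trial at each entry into nap 1 when none is in progress. At most $N$ trials can succeed, so whp there are at most $2NT_m^{2m}$ trials.

Hence $[0,H]$ contains $3\ell T_m$ consecutive slots with no entry into nap 1. After $2\ell T_m$ of these, no node is napping. A jammed slot is always followed within $N^2$ slots by an entry into nap 1, so that time is settled. ∎

### 4.2 Readmission without a Second Collapse

Suppose a jam starts at a settled time $t_0$. Put

$$\tau_0=t_0+3N^2,\qquad\tau_j=t_0+2\ell T_j\quad(1\le j\le m),\qquad t_1=t_0+NT_m.$$

We call the interval $(t_0,t_1)$ an *episode*, and the nodes awake at $t_0$ its *participants*.

**Observation 4:** Except with probability $O(N^{-6})$ per episode:

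(a) No clock rings during $[t_0,t_1]$. All participants but at most one are in nap 1 at time $\tau_0$. No node naps after $\tau_m$, and $t_1$ is settled. Every node with at most $2\ell T_m$ packets at $\tau_0$ is light or asleep at $t_1$.

(b) There is a random $\theta\in[0,\eta]$ with the following property. Any given set $U$ of participants, determined by time $\tau_0$, has $\theta|U|+o(|U|+\ell^2)$ members put to sleep.

(c) $y_{t_1}\le\min\{1/e-\zeta,\ (1-\theta)/e+\gamma+o(1)\}$.

(d) The next jam can start only at a time $t$ with $y_t\ge1/e-4\gamma$.

*Proof.* Write $y_0=y_{t_0}$. By Observations 1 and 2, $y_0\le1/e+\gamma+o(1)<0.37$. We discard the events that a clock rings during $[t_0,t_1]$, or that a node in some nap $j$ transmits before $\tau_{j-1}$. Their total probability is $O(N^{-7})$.

*Step 1: the jam.* By fact (i), the jammers at $t_0$ joined the pool in the last $5\ell^2$ slots. So the jam lasts at least $N^2-5\ell^2$ slots. Within $O(N\ell)$ slots every participant has a packet and has become a jammer. The jammers then pass into nap 1 until at most one remains, and that one succeeds. Thus the pool is empty at some time before $t_0+2N^2$, and from then until $\tau_0$ at most one node is awake.

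Let $t^*$ be the first later time at which $x>1/e-\gamma$. By Observation 1(b), there is no jammer and $R\le\ell$ up to time $t^*$. Steps 2–4 concern times in $[\tau_0,\min(t^*,\tau_m)]$, where Observation 2(b) applies. Let $\phi_t$ be the conditional probability that no awake node transmits in slot $t$. Since $e^{-1-1/e}>0.254$,

$$0.254\le\phi_t\le e^{-x_t}. \tag{4}$$

A napping node that transmits in slot $t$ wakes with probability $\phi_t-o(1)$. Otherwise it moves to the next stage.

*Step 2: the naps.* Call $[\tau_{j-1},\tau_j]$ phase $j$, and measure time in it by $v=(t-\tau_{j-1})/T_j$. Every node in nap $j$ transmits by $v=\ell$. Regarding $\phi$ as a function of $v$, define

$$w_j(v)=\int_0^v\phi\,e^{-v'}dv',\qquad f_1=1,\qquad f_{j+1}=f_j(1-\bar w_j),\qquad u(t)=1-f_j+f_jw_j(v),$$

where $\bar w_j$ is the value of $w_j$ at the end of the phase.

Let $U$ be as in (b), and suppose $U_j$ of its members are in nap $j$ at $\tau_{j-1}$. Their waiting times are independent and geometric. So whp $U_je^{-v}+O(\sqrt{\ell U_j}+\ell)$ of them remain at time $v$. Apply (2) to their successes for $v$ up to a large constant; only an arbitrarily small fraction remain after that. By induction on $j$, we get $U_j=f_j|U|+o(|U|+\ell^2)$, and

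$$u(t)|U|+o(|U|+\ell^2)\ \text{ members of }U\text{ are awake at time }t. \tag{5}$$

*Step 3: two parts of the load.* Write $y_t=\beta_t+\xi_t$, where $r_0\xi_t$ is the number of loaded nodes that were light at $t_0$. The part $\beta$ increases only when participants wake. Applying (5) to all participants, and to those loaded at $t_0$, gives

$$\beta_t\le y_0u(t)+o(1),\qquad\beta_t-\beta_{t'}\le y_0\big(u(t)-u(t')\big)+o(1)\quad(t'\le t). \tag{6}$$

A node that was light at $t_0$ has had at most $(1+o(1))\lambda(t-t_0)/N$ packets to send by time $t$. Suppose it is loaded at $t$ and is not the survivor of Step 1. By Observation 2(a), it woke within the last

$$d=(1+o(1))\lambda r_0(t-t_0)/N$$

slots, and hence from nap $j$, where $j$ is the current phase. Since $d=o(T_j)$, (4) and (6) give $\phi\le e^{-\beta_t}+o(1)$ in these slots. Counting the wake-ups by (2), and using $t-t_0=(v+o(1))T_j$, we obtain

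$$\xi_t\le\Lambda f_j\,ve^{-v}e^{-\beta_t}+o(1),\qquad\Lambda=\lambda n_{t_0}/N\le\min(y_0,1/e). \tag{7}$$

*Step 4: $y_t\le1/e-\zeta$.* The idea is that a high load now implies a busy channel earlier, which has kept enough nodes from waking.

We may assume $y_t\ge0.366$. By (7), $y_t\le\beta_t+e^{-2-\beta_t}+o(1)$. The function $\beta+e^{-2-\beta}$ is increasing, and is below $0.3653$ at $\beta=0.261$. So $\beta_t>0.261$ and $e^{-\beta_t}<0.772$. By (4) and (6), at every earlier time $t'$,

$$\frac{1-\phi_{t'}}{\phi_{t'}}\ge x_{t'}\ge0.26-0.37\big(u(t)-u(t')\big). \tag{8}$$

In each phase $i$ we also have the identity

$$1-e^{-v}-w_i(v)=\int_0^v\frac{1-\phi}{\phi}\,dw_i. \tag{9}$$

For $t'$ in a phase $i<j$, we have $u(t)-u(t')\le1-w_i$, with $w_i$ evaluated at $t'$. If $\bar w_i>0.95$, then (8) and (9) would give

$$1-\bar w_i\ge\int_{0.3}^{0.95}(0.37z-0.11)\,dz>0.07,$$

a contradiction. Hence $f_j\ge20^{-m}$.

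In phase $j$, we claim that

$$w_j(v)+0.772\,ve^{-v}\le0.99. \tag{10}$$

If $w_j(v)\le0.7$, this follows from $ve^{-v}\le1/e$. Otherwise, note that within the phase $u$ increases no faster than $w_j$. So (8) and (9) give

$$1-e^{-v}-w_j(v)\ge\int_0^{0.7}(0.26-0.37z)\,dz>0.091.$$

Since $\max_v(0.772v-1)e^{-v}=0.772\,e^{-1-1/0.772}<0.078$, (10) follows.

Combining (6), (7) and (10),

$$y_t\le y_0(1-0.01f_j)+o(1)\le(1/e+\gamma)(1-10\zeta)+o(1)\le1/e-\zeta.$$

*Step 5: conclusion.* No node wakes during $[\tau_m,t_1]$, so $y$ cannot increase there before $t^*$. Since $x=y+o(1)$ and $\gamma<\zeta$, it follows that $t^*>t_1$. Part (a) now follows from Observation 2(a), because $\ell T_mr_0=o(NT_m)$.

Take $\theta=f_{m+1}$. By (4), $\theta\le(3/4)^m\le\eta$, and (5) gives (b). At $t_1$ we have $\xi=0$, so Step 4 and (6) give (c).

For (d), suppose the next jam starts at a time $t$ with $x_t<1/e-3\gamma$. Then $t^*<t$. Let $t'\le t$ immediately follow the last time before $t$ with $x\ge1/e-3\gamma$. Then $t'$ is clear and $x_{t'}=1/e-3\gamma-o(1)$. Observation 1(b) forbids a jammer at $t$. Hence $x_t\ge1/e-3\gamma$, and Observation 2(b) gives (d). ∎

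By (c) and (d), a clock must ring between any two episodes. So whp $[0,2\ell T]$ contains at most $3\ell N$ episodes, of total length $o(T/N)$. Call any exceptional event of Observations 1–4 and their proofs a *failure*. A failure occurs during $[0,2\ell T]$ with probability $O(N^{-4})$.

## 5. Starvation and Delay

### 5.1 Service Received by a Long Queue

We now show that every long queue drains, whatever the state of the others. Put $Z=\lceil1/\eta\rceil$.

**Observation 5:** Suppose $Q_i(0)>Z^2T/N$, and let $J$ be the number of packets that node $i$ sends during $[0,T)$. For large $N$,

$$E\big[\min(J,Z^2T/N)\big]\ge(\lambda+\kappa/2)\,T/N.$$

*Proof.* Adding packets to queue $i$ does not change the law of this minimum. So assume $Q_i(0)\ge2T$. Say that $i$ is *removed* in an episode if it is put to sleep there and no failure has occurred by $\tau_m$.

We give each episode a *charge* $c\in[\zeta,2\eta]$. Let $U$ be the set of nodes that are in nap 1 at $\tau_0$ with more than $2\ell T_m$ packets. Let $M$ be the number of them asleep at $\tau_m$. If $|U|\ge\ell^2$, let $c$ be $M/|U|$ truncated to $[\zeta,2\eta]$. Otherwise let $c=\eta$. The charge has two properties.

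First,

$$\Pr[\,i\text{ is removed}\mid\text{history up to }\tau_0,\ c\,]\le c. \tag{11}$$

Node $i$ can be removed only if it belongs to $U$. No member of $U$ can empty before $\tau_m$, so their stage processes on $[\tau_0,\tau_m]$ are exchangeable. Given $M$, node $i$ is therefore put to sleep with probability $M/|U|$. When $|U|\ge\ell^2$, a ratio above $2\eta$ is a failure, so (11) holds. When $|U|<\ell^2$, removal needs $m$ collisions in slots satisfying (4), which has probability at most $(3/4)^m\le\eta$.

Second, barring failure,

$$\text{at least }(1-\eta)\,c\,r_0/e\text{ rings occur between this episode and the next}. \tag{12}$$

Indeed, $y_{t_1}\le(1-c)/e+2\gamma$. For $|U|\ge\ell^2$ this follows from Observation 4(b) and (c). For $|U|<\ell^2$, Observation 4(a) gives the stronger bound $y_{t_1}\le\lambda+o(1)$. By Observation 4(d), $y$ must rise by $c/e-6\gamma\ge(1-0.9\eta)c/e$ before the next jam. Each ring raises it by at most $(1+o(1))/r_0$, which proves (12).

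Now consider a ring of the clock of node $i$ after time $H$. Barring failure, $i$ is awake just after it. Let $c_1,c_2,\ldots$ be the charges of the subsequent episodes. By (11),

$$V_k=\mathbf 1\{i\text{ is not removed in episodes }1,\dots,k\}\prod_{j\le k}(1-c_j)^{-1}$$

is a submartingale with $V_0=1$. We freeze it after a failure or when no episodes remain.

Fix $z\in[0,Z]$, and stop when the sum of the charges first exceeds $ez/(1-\eta)$. This takes a bounded number of episodes, and the overshoot is at most $2\eta$. By optional stopping, $i$ has not been removed by then with probability at least

$$\exp\Big(-\frac{ez/(1-\eta)+2\eta}{1-2\eta}\Big)\ge(1-3\eta)\,e^{-(1+4\eta)ez}.$$

By (12), the following episode starts only after $zr_0$ rings in all. By (2), these take at least $(z-o(1))r_0T/N$ slots.

While awake outside episodes, $i$ sends at rate $(1+o(1))/r_0$. Episodes occupy $o(T/N)$ slots. So the expected number of packets it sends in the $Zr_0T/N$ slots after the ring is at least

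$$\frac TN\int_0^Z(1-3\eta)e^{-(1+4\eta)ez}\,dz\ge(1-8\eta)\frac T{eN},$$

up to errors, including those from failures, that contribute $o(T/N)$ in total expectation.

Apply this to the first $Z$ rings of the clock of $i$ in $[H,\ T-Zr_0T/N]$, or to all of them if there are fewer. Their expected number is at least $1-\eta-o(1)$, and their windows are disjoint with probability $1-o(1)$. The required expectation is thus at least $(1-10\eta)T/(eN)\ge(\lambda+\kappa/2)T/N$. ∎

Measure queues in units of $T/N$. The arrivals at a node during $T$ slots then have mean $\lambda$ and bounded exponential moments. For a queue longer than $Z^2$, the truncated service is bounded and has mean at least $\lambda+\kappa/2$. A second-order expansion therefore gives constants $\delta,C>0$, independent of $N$, such that

$$\Phi_t=\frac1N\sum_ie^{\delta NQ_i(t)/T}\quad\text{satisfies}\quad E[\Phi_T\mid\text{state at time }0]\le(1-\delta\kappa/4)\,\Phi_0+C. \tag{13}$$

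### 5.2 Return to Normal Operation

Inequality (13) only reduces the queues to the order of $T/N$. The network might still cycle through jams at that scale. We show that it does not. Call a settled time *normal* if all $N$ nodes are light.

**Observation 6:** Fix a constant $C_1$. If $\Phi_0\le C_1$, then time $2\ell T$ is normal with probability $1-o(1)$.

*Proof.* Assume that no failure occurs. Let $b_t=\sum_iQ_i(t)/T$. Then $b_0\le C_2:=C_1/\delta$. Whp no node has more than $q^*=2\ell T/N$ packets to send during $[0,2\ell T]$. Put

$$\Delta=2r_0q^*=o(T),\qquad\psi_t(q)=\frac1T\sum_i\min(q,Q_i(t)).$$

Over $O(\Delta)$ slots, $\psi_t(q)$ changes by $o(1)$, uniformly in $q$. After time $H$, all but $O(r_0)$ of the nodes that are not asleep hold $o(T/N)$ packets each. So the nodes that are not asleep hold $o(T)$ packets in total.

*Step 1: counting loaded nodes.* Let $t\ge H+\Delta$ lie outside episodes, with $b_t=O(1)$, and let $0\le q\le2q^*$. Whp:

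(A) At most $r_0(\psi_t(q)+o(1))$ loaded nodes hold $q$ or fewer packets.

(B) If no episode meets $(t-r_0q,t)$, then at least $r_0(\psi_t(q)-o(1))$ nodes woke in that interval and are still loaded at $t$.

To see this, condition on the state at $t-\Delta$, and write $Q_i$ for the queue lengths then. A node that does not sleep during $[t-\Delta,t]$ empties by Observation 2(a), and is light at $t$ by Observation 4(a). So every loaded node woke at a ring in this window, and has been nonempty since.

Whp only $O(\ell)$ nodes ring twice in the window, or ring and belong to the $O(r_0)$ exceptional nodes above. Any other loaded node that rang $d$ slots ago holds

$$Q_i-d/r_0+o(Q_i+T/N)$$

packets. For this to lie in $(0,q]$, its ring must fall in a prescribed interval of length $r_0\big(\min(q,Q_i)+o(Q_i+T/N)\big)$. Conversely, a sleeping node is counted in (B) if its first ring falls in a prescribed interval of such a length ending at $t$. The clocks are independent, so Chernoff bounds give (A) and (B).

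*Step 2: the load between episodes.* A *gap* is a maximal interval after time $H+\Delta$ that meets no episode. Suppose a gap starts with a fraction $g$ of the nodes asleep and with total backlog $bT$, where $b=O(1)$. Each sleeping node is still asleep $vT$ slots later with probability $e^{-v}+o(1)$, independently of the others. So whp, while the gap lasts, the sleeping fraction is $ge^{-v}+o(1)$ and

$$b_t=(b+\lambda gv)e^{-v}+o(1).$$

After the first $\Delta$ slots of the gap, (A) and (B) with $q=q^*$ give $s_t/r_0=b_t+o(1)$. Hence

$$y_t=\lambda+(b-\lambda g+\lambda gv)e^{-v}+o(1). \tag{14}$$

Consider any gap after the first two. It follows an episode with $t_0\ge H+\Delta$ and $y_{t_0}\ge1/e-4\gamma$. Let $t=t_1+r_0q$ lie in the gap, with $q\le2q^*$.

By Observation 4(b), at least $(1-\eta)s_{t_0}-o(r_0)$ of the nodes loaded at $t_0$ are awake at $t$. By (A) at time $t_0$, at most $r_0(\psi_t(q)+o(1))$ of them have emptied. By (B), newly woken nodes make up this loss to within $o(r_0)$. Also $n_t\ge(1-\eta)n_{t_0}-o(N)$. So during the first $\Delta$ slots of the gap,

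$$y_t\ge(1-\eta)y_{t_0}-o(1)\ge\lambda+0.9\kappa.$$

If the gap lasts longer, comparison with (14) after $\Delta$ slots shows that $b-\lambda g\ge\kappa/2$. Therefore, throughout the gap,

$$y_t\ge\lambda+(\kappa/2)e^{-v}-o(1). \tag{15}$$

*Step 3: the jams stop.* Choose $K\ge1$ such that $(C_2+2K+1+v)e^{-v}\le\kappa/2$ for all $v\ge K$. Call a gap *long* if it lasts at least $KT$ slots.

In gaps, packets depart at rate $x_t=y_t+o(1)$, by (2) and fact (i). By (15), the backlog falls at rate at least $(\kappa/3)e^{-K}$ during all gaps after the first two and before the first long one. The accumulated error over $O(T)$ slots is $o(T)$, and $b_t=O(1)$ during that time. The backlog cannot become negative. So a long gap begins within $O(T)$ slots, and it begins with $b\le C_2+2K+1$.

From $v=K$ onward in this gap, (14) gives $0.6\lambda\le y_t\le\lambda+\kappa/2+o(1)$. By Observations 1(b) and 2(b), no further jam occurs. Whp every clock rings within $\ell T$ slots, and $\Delta$ slots later every node is light. ∎

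### 5.3 Proof of Theorem 2

The empty state can be reached from every state. With no arrivals, all other nodes may stay silent until no jammer remains, and the packets may then be sent one at a time. The empty state also has a self-loop. The sublevel sets of $\Phi$ are finite, so (13) gives uniformly negative drift over $T$ slots outside a finite set. By Foster's criterion, the chain has a unique stationary distribution and converges to it from every state. Iterating (13) shows that in steady state $E[\Phi]\le C_3:=4C/(\delta\kappa)$.

Run the stationary chain through $\ell$ consecutive blocks of $(\ell^2+2\ell)T$ slots. By Markov's inequality, whp $\Phi\le e^\ell$ at the start of every block. From such a start, (13) shows that $\Phi\le2(C_3+1)$ after $\ell^2T$ slots with probability at least $1/2$. By Observation 6, the block therefore ends at a normal time with conditional probability at least $1/3$. So whp some block does.

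From a normal time onward, $y=\lambda$ until the next jam. Observations 1(b) and 2(b) then rule out a jam for the rest of our horizon. Let $t$ be the end of the last block. Whp all times in $[t,t+N]$ are normal. By Observation 2(b), whp every packet arriving in slot $t$ then leaves within $4\ell r_0+1\le5\ln^6N$ slots.

By stationarity, $\Pr[D>d]$ is $1/\lambda$ times the expected number of packets that arrive in slot $t$ and have delay above $d$. The Cauchy–Schwarz inequality gives

$$\Pr[D>5\ln^6N]=O(N^{-k})\quad\text{for every }k. \tag{16}$$

It remains to control very long delays. If a packet is still queued after $d$ slots, its queue holds all later arrivals at that node. So either fewer than $\lambda d/(2N)$ packets arrived there, or the stationary queue holds at least that many. A Poisson tail bound, the bound $E[\Phi]\le C_3$, and Cauchy–Schwarz give

$$\Pr[D>d]=O\big(N^2e^{-\Omega(d/T)}\big). \tag{17}$$

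Use (16) for delays up to $NT$, and (17) beyond. Since $T$ is polynomial in $N$, delays above $5\ln^6N$ contribute $o(1)$ to every fixed moment. Hence $E[D^k]\le(5\ln^6N)^k+o(1)$.

Finally, $1\le X\le D$ gives $E[X^2]\le(5\ln^6N)E[X]+o(1)$. So $E[Y]=O(\ln^6N)$. ∎

## 6. Conclusions

In the proxy system, the maximum SBMD throughput 0.3545 of [1] limits every backoff rule. Above it, safety costs a mean delay of order at least $N$, and control of higher moments costs more throughput still.

In the real system, with $N$ large and equal Poisson arrival rates, a collision counter alone gives stability, non-starvation and polylogarithmic moments of delay at any fixed load below $1/e$. The conflict among these goals is therefore not inherent in backoff. The correlations that the proxy system discards are enough to remove it.

The result is asymptotic, and the rule is not proposed as a practical protocol. Its recovery time is a polynomial in $N$ of high degree, and we have not optimized the exponent 6. We have not proved that $1/e$ is the largest load at which a backoff rule can have sublinear delay. Nor have we determined whether a monotone rule can match Theorem 2.
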